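# Recognition by a Two-Layered Perceptron on the Minimal Basis Is co-NP-Complete for Two Simplices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polyhedral region belongs to the class $\overline{\mathcal{LP}}_2$ if a two-layered perceptron recognizes it with the halfspaces of a minimal basis as hidden units. Mayoraz asked whether the underlying threshold problem is polynomial for monotonic inputs, and suspected that it is polynomial when formulas for both the region and its complement are available. We show that it is co-NP-complete under both restrictions together, already for a union of two disjoint simplices whose facet hyperplanes are in general position. For every fixed dimension $d\ge2$ and every $\varepsilon>0$, we then construct regions with $h$ facet hyperplanes whose set of correct output weights is not the projection of any linear system with fewer than $h^{d-\varepsilon}$ inequalities, whereas $O(h^d)$ inequalities always suffice. Under the Strong Exponential Time Hypothesis, we also exclude recognition in time $O(I^{d-\varepsilon})$, where $I$ is the input length.

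# 1 Introduction

The natural hidden units for a polyhedral region $V\subset\mathbb R^d$ are the $h$ halfspaces that support its facets. They map $\mathbb R^d$ onto a subset of $\{0,1\}^h$, on which $V$ becomes a partial Boolean function. These units suffice exactly when that function is threshold.

For a function on the whole cube, given in disjunctive normal form (DNF), thresholdness is co-NP-complete [HM96]. It becomes polynomial in two situations: when the DNF is positive [PS85], and when a DNF of the complement is also given [May98, Proposition 14]. Mayoraz raised the extension of both results to regions. The first is the second open problem of [May98, Section 6]. For the second, his Corollary 15 assumes that every Boolean point satisfying one of the two DNFs is produced by some point of $\mathbb R^d$, and he suspected this assumption to be superfluous. He also solved the problem in fixed dimension, by a linear program with one inequality for each of the $O(h^d)$ cells [May98, Proposition 16].

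This paper gives lower bounds for all three approaches. The bounds hold for bounded regions in general position, given with their unique minimal basis, a positive DNF, and a negative DNF for the complement.

- Recognition is co-NP-complete for a union of two disjoint simplices (Theorem 6). Thus neither extension holds unless P = NP. A linear system describing all correct weights for two simplices may need $2^{\Omega(d/\log d)}$ inequalities (Corollary 7).
- In every fixed dimension $d\ge 2$, such a system may need $h^{d-\varepsilon}$ inequalities, whatever auxiliary variables it uses (Theorem 9). The exponent $d$ is therefore optimal, with no complexity assumption.
- Under the Strong Exponential Time Hypothesis (SETH), no recognition algorithm in dimension $d\ge2$ has an exponent smaller than $d$ (Theorem 10).

The geometrical studies [ZAW92, BKPM97] mainly concern the larger class $\mathcal{LP}_2$, where hidden units may be added freely. Later hardness results deal with training on finite samples [FH23] or with verifying a given ReLU network [FGHS25]. To our knowledge, none of them settles the questions above.

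Several ingredients have precedents. Separating two cells from all others is an adjacency test on a 0/1 polytope, a type of problem shown hard by Papadimitriou [Pap78]. Covering by strips is a standard source of geometric lower bounds [GO95]. Encoding assignments by residues goes back to [SM73], and Chinese remaindering is used for SETH bounds in [Che18]. The proof of Theorem 9 uses the factorization method of [Yan91], a matrix of the type considered in [FMP+15], and sunflowers in the spirit of [Raz85].

Section 2 sets up the problem and the tools. Two families of regions are built in Section 3, and the lower bounds are derived in Section 4. Section 5 compares them with upper bounds.

# 2 Formalization of the problem

## 2.1 Regions and weights

An *arrangement* $\mathcal H$ is a list of closed halfspaces $H_1,\dots,H_h$ of $\mathbb R^d$. Inputs have rational coefficients, and we assume $h>d\ge2$. The arrangement is in *general position* if any $d$ of its hyperplanes meet in exactly one point and no $d+1$ of them meet.

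The *pattern* of a point $x$ is the vector $b\in\{0,1\}^h$ with $b_i=1$ iff $x\in H_i$. The set of patterns is denoted by $D_{\mathcal H}$, and the points with a given pattern form a *cell*. If $V$ is a union of cells, $\mathcal H$ is a *basis* of $V$. The patterns of these cells are called *true*, and the other patterns *false*.

Given weights $(t_0,t)\in\mathbb R^{1+h}$, the *score* of $b$ is $t_0+t\cdot b$. The weights are *admissible* if all true patterns have score $\ge0$ and all false patterns have score $<0$. We write $W$ for the set of admissible weights. Following [May98], $V\in\overline{\mathcal{LP}}_2$ if $W\neq\emptyset$ for some inclusion-minimal basis. A halfspace is *essential* if it belongs to every basis of $V$.

**Definition 2.1** A *clean instance* consists of an arrangement $\mathcal H$ in general position, a DNF $D_1$ with only positive literals, and a DNF $D_2$ with only negative literals, such that:

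- every pattern of $D_{\mathcal H}$ satisfies exactly one of $D_1$ and $D_2$;
- the region $V$ defined by $D_1$ is bounded;
- every member of $\mathcal H$ is essential for $V$.

In a clean instance the partial function is monotonic, and $\mathcal H$ is the only minimal basis. Hence $V\in\overline{\mathcal{LP}}_2$ iff $W\ne\emptyset$.

**Remark 2.1** If $V$ coincides with $H_i$ near a point $x\in\partial H_i$, then $H_i$ is essential. Indeed, given any basis, we may move $x$ slightly within $\partial H_i$ to avoid all its other hyperplanes. The only possible member of that basis distinguishing $x$ from nearby points outside $H_i$ is then $H_i$.

In general position, this criterion applies whenever a true pattern with $b_i=1$ and a false pattern differ only in bit $i$. Both cells have interior points, and a segment joining two such points meets $\partial H_i$ and no other hyperplane.

## 2.2 Passing to general position

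Our constructions start from a degenerate arrangement $\mathcal A$, with halfspaces $\{a_i\ge0\}$, and perturb it as in [EC95]. The notation $b(x)$ will always refer to the pattern of $x$ in $\mathcal A$. A point is *generic* if it lies on no hyperplane of $\mathcal A$. A point $x$ is a *witness* of $b\in\{0,1\}^h$ if $a_i(x)\ge0$ whenever $b_i=1$, and $a_i(x)\le0$ whenever $b_i=0$.

**Lemma 1** Suppose the $a_i$ have integer coefficients bounded in absolute value by $B$. In time $h\cdot\mathrm{poly}(d,\log(hB))$ one can compute an arrangement $\mathcal H$ of $h$ halfspaces in general position with the following properties.

(a) $b(x)\in D_{\mathcal H}$ for every generic $x$.

(b) If $\bigcap_{j\in J}\{a_j\ge0\}$ is non-empty and bounded, then $\bigcap_{j\in J}H_j$ is bounded, and every $b\in D_{\mathcal H}$ with $b_j=1$ for all $j\in J$ has a witness.

The proof is in the annex. Rational forms are handled by clearing denominators.

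## 2.3 Slabs and frames

A *slab* is a set $\{\alpha<\ell<\beta\}$, where $\ell$ is a non-zero linear form and $\alpha<\beta$. Its *walls* are the halfspaces $\{\ell\le\alpha\}$ and $\{\ell\ge\beta\}$. Each arrangement $\mathcal A$ below consists of the walls of some slabs, together with a *frame*: a set of halfspaces with non-empty bounded intersection.

A pattern of $D_{\mathcal H}$ is *inner* if all its frame bits are 1. It *hits* a slab if both wall bits are 0. By Lemma 1, an inner pattern $b$ has a witness $x$, and the following facts are immediate.

**(S1)** If $b$ hits a slab, then $x$ lies in the closure of that slab.

**(S2)** If $b$ does not hit a slab, then $x$ lies outside it. Exactly one wall bit is 1, namely that of the wall containing $x$.

All true patterns in our constructions will be inner. Adding a large constant to each frame weight, and compensating in $t_0$, preserves the scores of inner patterns and makes all other scores negative. Consequently:

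**(S3)** To construct admissible weights, it suffices to classify the inner patterns correctly.

## 2.4 Linear descriptions of the weights

**Definition 2.2** Suppose $W\neq\emptyset$. A *linear description* of $W$ is a finite system of linear equations and weak or strict linear inequalities, in $(t_0,t)$ and auxiliary variables, whose solution set projects onto $W$. Its *size* is the number of inequalities. The coefficients may be arbitrary reals.

Up to the treatment of ties, the linear programs used in [May98] are of this kind. We need the following form of the argument of [Yan91].

**Lemma 2** Let $W$ have a linear description of size $N$, and let $\pi$ be a linear map sending $W$ to non-negative vectors. Every matrix whose columns lie in the closure of $\pi(W)$ is a sum of $N$ non-negative matrices of rank at most one.

**Proof**: Make all inequalities weak. Since the system is feasible, the resulting polyhedron $E$ is the closure of the original solution set. Its image under $\pi$ is a polyhedron, and so equals the closure of $\pi(W)$.

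As $W$ is stable under positive scaling, each coordinate $\pi_z$ has minimum 0 on $E$. By linear programming duality, $\pi_z$ coincides on $E$ with a non-negative combination of the $N$ slacks. Evaluating these identities at a preimage of each column gives the decomposition. △

# 3 Two families of regions

## 3.1 Unions of two simplices

In this subsection, formulas in conjunctive normal form (CNF) have variables with values $\pm1$, and $\mathbf 1$ is the all-one vector.

**Lemma 3** Let $\chi$ be a CNF with $n\ge2$ variables and $m$ clauses, satisfied by $\mathbf 1$ and $-\mathbf 1$. Let $\Sigma$ be the set of its other satisfying assignments. One can construct in polynomial time a clean instance in dimension $d=3n+m$, whose region is a union of two disjoint $d$-simplices with $2d+2$ facet hyperplanes in all, and a linear map sending $W$ onto
$$\{c\in\mathbb R^n \mid c\cdot s<-|c\cdot\mathbf 1|\ \text{ for all } s\in\Sigma\}. \tag{1}$$

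**Proof**: We may assume that no clause repeats a variable. Put $\delta=1/(2n)$ and $M=m+2n$. Let $\kappa_1,\dots,\kappa_M$ be the following affine forms on $\mathbb R^n$:

- the $2n$ forms $1+\delta\pm x_i$;
- for each clause, the form $\sum(1+e\,x_i)-1$, where the sum runs over its literals "$s_i=e$".

At a sign vector, the form of a clause is at least 1 if the clause holds, and equals $-1$ otherwise. All $\kappa_j$ are at most $2n$ on $[-1,1]^n$.

Use coordinates $(x,u)\in\mathbb R^n\times\mathbb R^M$, and set
$$v_j=\kappa_j(x)-u_j,\qquad \gamma=\frac1{2nM},\qquad \rho=\frac{\gamma\delta}2 .$$
Let $\mathcal A$ consist of the halfspaces defining
$$
\begin{aligned}
P:&\quad x_i\ge1-\delta\ \ (\forall i),& u_j&\ge0\ \ (\forall j),& \textstyle\sum_i(x_i-1+\delta)+\gamma\sum_ju_j&\le\rho,\\
Q:&\quad -x_i\ge1-\delta\ \ (\forall i),& v_j&\ge0\ \ (\forall j),& \textstyle\sum_i(-x_i-1+\delta)+\gamma\sum_jv_j&\le\rho .
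\end{aligned}
$$
Both sets are $d$-simplices, since $(-x,v)$ is also an affine coordinate system. Call the last inequality of each row its *cap*. The first column gives the walls of the slabs $|x_i|<1-\delta$, and the remaining halfspaces form the frame. The frame implies $0\le u_j\le\kappa_j(x)$, hence $|x_i|\le1+\delta$, so its intersection is bounded. For $s\in\{\pm1\}^n$, let $b^s$ be the vector with all frame bits 1 and with the wall bits of $x=s$.

*The true patterns.* On $P$ we have $1-\delta\le x_i\le1$ and $u_j\le\delta/2$. Since $\mathbf 1$ satisfies $\chi$, also $\kappa_j(x)\ge\delta$. Thus $0<v_j\le2n$, and the left side of the cap of $Q$ is at most $-2n+2<\rho$. Every point of $P$ therefore strictly satisfies the frame inequalities of $Q$ and strictly violates its walls. The same holds with $P$ and $Q$ exchanged.

Now apply Lemma 1, and let $V$ be the union of the two perturbed intersections. By part (b), they are bounded and their only possible patterns are $b^{\mathbf 1}$ and $b^{-\mathbf 1}$ respectively. By part (a), both patterns occur. So $V$ is a union of two disjoint $d$-simplices, and all halfspaces are essential by Remark 2.1. If $p_i$ and $q_j$ denote the variables of the two simplices, we take
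$$D_1=(p_0\wedge\dots\wedge p_d)\vee(q_0\wedge\dots\wedge q_d),\qquad D_2=\bigvee_{i,j}(\overline{p_i}\wedge\overline{q_j}). \tag{2}$$

*The inner patterns hitting no slab.* By (S2), such a pattern equals $b^s$ for some sign vector $s$. Its witness satisfies $|x_i-s_i|\le\delta$ and $\kappa_j(x)\ge0$. Each clause form is then at least $-n\delta=-1/2$ at $s$, so $s$ satisfies $\chi$.

Conversely, let $s\in\Sigma$, and consider the point $x=s$, $u_j=\kappa_j(s)/2$. There $u_j=v_j>0$. As $s$ has entries of both signs, the left side of each cap is at most $-2+\frac12+\frac12<\rho$. The point is generic with pattern $b^s$, so $b^s\in D_{\mathcal H}$.

*The weights.* Let $w_i$ and $w_i'$ be the weights of the $i$-th walls of $P$ and $Q$, and put $c_i=(w_i-w'_i)/2$. The score of $b^s$ is $\theta+c\cdot s$, with $\theta$ independent of $s$. Admissibility requires $\theta\ge|c\cdot\mathbf 1|$ and $\theta+c\cdot s<0$ for $s\in\Sigma$. Hence $c$ belongs to (1).

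Conversely, given $c$ in (1), take $w_i=C+c_i$, $w'_i=C-c_i$, zero frame weights, and $t_0=|c\cdot\mathbf 1|-nC$. All inner patterns hitting no slab are classified correctly. The other inner patterns have score at most $2\|c\|_1-C$, which is negative for large $C$. We conclude by (S3). △

It follows that two simplices can impose any system of strict homogeneous inequalities with coefficients $\pm1$, including exponentially large systems described by a formula.

**Theorem 4** Let $\varphi(y,z)$ be a CNF, and let $S=\{y\in\{\pm1\}^k\mid\exists z\ \varphi(y,z)\}$. One can construct in polynomial time a clean instance whose region is a union of two disjoint simplices, and a linear map sending $W$ onto
$$\{c\in\mathbb R^k\mid c\cdot y<0\ \text{ for all } y\in S\}. \tag{3}$$
The dimension is linear in the total number of variables and clauses of $\varphi$.

**Proof**: Add two variables $\alpha,\beta$, and let $\chi(y,z,\alpha,\beta)$ express the conditions:

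- if $\alpha=\beta$, all variables equal $\alpha$;
- if $\alpha\ne\beta$, then $\varphi(y,\alpha z)$ holds.

Splitting on the value of $\alpha$, this takes two clauses per variable and two per clause of $\varphi$. Lemma 3 applies with $\Sigma=\{(y,z,\alpha,-\alpha)\mid\varphi(y,\alpha z)\}$. We claim that projection on the $y$-coordinates sends (1) onto (3).

For each $y\in S$, the set $\Sigma$ contains two vectors $(y,z,1,-1)$ and $(y,-z,-1,1)$. Adding their inequalities in (1) gives $c_y\cdot y<0$. Conversely, extend a vector $c_y$ of (3) by $c_z=0$ and $c_\alpha=c_\beta=-(c_y\cdot\mathbf 1)/2$. Then $c\cdot\mathbf 1=0$, and $c\cdot s=c_y\cdot y<0$ for every $s=(y,z,\alpha,-\alpha)\in\Sigma$. △

## 3.2 Regions encoding lattice points

Let $\sigma(x)=x_1+\dots+x_d$.

**Definition 3.1** A *lattice system* with bound $B\ge2$ consists of non-zero linear forms $\ell_1,\dots,\ell_F$ on $\mathbb R^d$, with coefficients in $\{0,\dots,B\}$, and sets $\Lambda_g\subseteq\{0,\dots,B\}$ containing 0. We require that $\ell_i=x_i$ for $i\le d$, and that no two of $\sigma,\ell_1,\dots,\ell_F$ are proportional. A *solution* is a point $z\in\mathbb Z^d$ with $\ell_g(z)\in\Lambda_g$ for all $g$.

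**Proposition 5** Fix $d\ge2$ and $F$. From a lattice system one can construct, in time $B\cdot\mathrm{poly}(\log B)$, two clean instances $V^*$ and $V$ in $\mathbb R^d$, each with $|\Lambda_1|\le h=O(B)$, such that:

(i) $V^*\in\overline{\mathcal{LP}}_2$ iff 0 is the only solution.

(ii) In the instance $V$, a false pattern $b^z$ is attached to each solution $z\neq0$, with the following property. Let $\Psi(z)=\sum_g\psi_g(\ell_g(z))$, for arbitrary functions $\psi_g:\Lambda_g\to\mathbb R$. If $\Psi(0)\ge0$ and $\Psi(z)<0$ for all other solutions, then some admissible weights give every such $b^z$ the score $\Psi(z)$.

The construction has two zones. In the near zone, $F$ families of parallel slabs cross and leave only the solutions uncovered. In the far zone the families are disjoint, so that every wall appears on the boundary of the region.

**Proof**: *Coordinates.* Choose an integer vector $v_2$ with $\sigma(v_2)=0$ and all $\ell_g(v_2)\ne0$. Then choose an integer vector $v_1$ with $\sigma(v_1)<0$ for which the numbers $\tau_g=-\ell_g(v_1)/\ell_g(v_2)$ are distinct. By non-proportionality, each choice amounts to avoiding a bounded number of proper subspaces, so a search among vectors of bounded size succeeds. Multiply $v_2$ by an integer to obtain $|\tau_g|\le1/2$, and complete it to a basis $v_2,\dots,v_d$ of $\ker\sigma$ by bounded integer vectors. Write $x=\sum_iu_iv_i$. Then $u_1$ is a negative multiple of $\sigma(x)$.

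*The frame.* Let the integer $M$ exceed all $|u_i|$ on $[0,B]^d$. For a positive integer $R$ chosen below, the frame defines the polytope
$$K=\{\,|u_2|\le u_1+2M,\quad u_1\le2R,\quad |u_i|\le M\ (i\ge3)\,\},$$
whose interior contains $[0,B]^d$. The *central slab* is $\{0<u_1<R\}$, with walls $\mathrm{Near}=\{u_1\le0\}$ and $\mathrm{Far}=\{u_1\ge R\}$. The set $K\cap\mathrm{Near}$ does not depend on $R$. Choose an integer $L>B+1$ exceeding all $|\ell_g|$ on this set, and call $\{|\ell_g|\le L\}$ the *band* of $g$.

We have
$$\ell_g(x)=\ell_g(v_2)(u_2-\tau_gu_1)+\sum_{i\ge3}u_i\ell_g(v_i),\qquad|\ell_g(v_2)|\ge1 .$$
So the points of $K$ in the band of $g$ satisfy $|u_2-\tau_gu_1|\le E$, where $E=L+M\max_g\sum_{i\ge3}|\ell_g(v_i)|$. Take $R>2E/\min_{g\ne g'}|\tau_g-\tau_{g'}|$, which implies $R>2E$. Inside $K\cap\mathrm{Far}$ the bands are then pairwise disjoint and contained in $\{|u_2|<u_1\}$. The segment
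$$\Gamma=\{u_1=3R/2,\quad|u_2|\le u_1,\quad u_i=0\ (i\ge3)\}$$
lies in the interior of $K\cap\mathrm{Far}$ and crosses every band completely. All these numbers can be chosen polynomially bounded in $B$.

*The slabs.* Put $\eta=1/(4dB)$. For each $g$, the components of
$$(-L,L)\setminus\bigcup_{\lambda\in\Lambda_g}[\lambda-\eta,\lambda+\eta]$$
define, through $\ell_g$, the *heavy* slabs of $g$. For $V^*$ only, we add the $F$ *light* slabs $\{|\ell_g|<\eta/2\}$. A *gap* of $g$ is the closed set between two consecutive slabs of $g$. It is the intersection of two walls, called the walls of the gap. This completes $\mathcal A$, and Lemma 1 provides $\mathcal H$.

*The region.* Each term of $D_1$ contains all frame variables, together with one of the following:

1. Far and the two walls of a gap;
2. Far and, for every $g$, one of the walls $\{\ell_g\le-L\}$, $\{\ell_g\ge L\}$;
3. Near and the $2F$ walls $\{\ell_g\ge-\eta\}$, $\{\ell_g\le\eta\}$.

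All such terms are included. An inner pattern is *near* or *far* if the corresponding bit is 1. Otherwise it hits the central slab and is false.

*Claim A. A far pattern is true iff it hits no slab.*

If it hits no slab, its witness lies in a gap or has $|\ell_g|\ge L$ for all $g$. By (S2), a term of type 1 or 2 holds. Conversely, suppose that such a term holds. Since the bands are disjoint in $K\cap\mathrm{Far}$, every slab whose closure contains the witness has a wall in that term. By (S1), no slab is hit.

*Claim B. A near pattern hitting no heavy slab agrees on the heavy walls with $b(z)$ for some solution $z$. A near pattern is true iff it hits no heavy slab and $z=0$.*

For the first statement, the witness $x$ satisfies $|\ell_g(x)|<L$ for all $g$ and lies in no heavy slab. Hence $|\ell_g(x)-\lambda_g|\le\eta$ for some $\lambda_g\in\Lambda_g$. For $z=(\lambda_1,\dots,\lambda_d)$ we get
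$$|\ell_g(z)-\lambda_g|\le dB\eta+\eta<1 .$$
So $\ell_g(z)=\lambda_g$, and the statement follows from (S2). The term of type 3 then holds iff $z=0$. Finally, by (S1), a pattern satisfying that term hits no heavy slab.

*The instances are clean.* By the two claims, the false patterns are exactly those satisfying one of the following negative terms, which form $D_2$:

- the negation of a frame variable;
- $\overline{\mathrm{Near}}\wedge\overline{\mathrm{Far}}$;
- $\overline{\mathrm{Near}}$ together with the two negated walls of a heavy or light slab;
- $\overline{\mathrm{Far}}$ together with the negation of one of the $2F$ walls listed in type 3.

Both DNFs have $O(B)$ terms of bounded length. To show that a halfspace is essential, by Lemma 1(a) and Remark 2.1, it suffices to pass from a true generic point to a false one by leaving that halfspace only.

- For a heavy or light wall, do so along $\Gamma$.
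- For Far or a frame halfspace, use the corresponding facet of $K\cap\mathrm{Far}$. It has relative interior points with $|u_2|>u_1$, and these lie in no band.
- For Near, use the points $\theta\mathbf 1$ and $-\theta\mathbf 1$, with $\theta>0$ small.

Put $b^0=b(\theta\mathbf 1)$, a true near pattern. Every solution $z\neq0$ is generic, and $b^z=b(z)$ is a false near pattern.

*Proof of (i).* Suppose that 0 is the only solution. Give weight 1 to Far and to the light walls, and weight $F+1$ to Near and to the heavy walls. For a suitable $t_0$, an inner pattern hitting $p$ light slabs and $q$ heavy slabs has score
$$-p-(F+1)q+\begin{cases}0&\text{if it is far,}\\ F&\text{if it is near,}\\ -1&\text{otherwise.}\end{cases}$$
Since $p\le F$, the two claims show that all inner patterns are classified correctly, and (S3) applies.

Conversely, suppose that admissible weights exist. Let $\phi_g(\lambda)$ be the total weight of those walls of $g$ that contain $\{\ell_g=\lambda\}$. For $\lambda\in\Lambda_g\setminus\{0\}$, compare the points of $\Gamma$ where $\ell_g=\lambda$ and where $\ell_g=0$. They are generic, and their patterns differ only on walls of $g$. The first pattern is true. The second hits a light slab and is false. Hence $\phi_g(\lambda)>\phi_g(0)$. A solution $z\ne0$ would therefore give
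$$\mathrm{score}(b^z)-\mathrm{score}(b^0)=\sum_g\big(\phi_g(\ell_g(z))-\phi_g(0)\big)>0 ,$$
which is impossible since $b^0$ is true and $b^z$ is false.

*Proof of (ii).* There are now no light slabs. Give weight $C+\psi_g(\lambda)$ to both walls of the gap of $g$ around $\lambda$. Give weight $C+\sum_g\max|\psi_g|$ to Far, and weight $C$ to all other walls.

Crossing a heavy slab switches off the wall on one side and switches on the wall on the other. So, on inner patterns hitting no slab, the walls of $g$ contribute a constant plus $\psi_g(\lambda)$ in the gap around $\lambda$, and just this constant when $|\ell_g|\ge L$. We can thus choose $t_0$ so that $b^z$ has score $\Psi(z)$ for every solution $z$. By Claim B, these are all the near patterns hitting no slab. The far patterns hitting no slab have non-negative score, by the choice of the weight of Far.

An inner pattern hitting a slab has fewer wall bits equal to 1. Its score is at most $-C$ plus a quantity independent of $C$. For large $C$, we conclude by (S3). △

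# 4 Intractability results

## 4.1 Variable dimension

**Theorem 6** Deciding whether $V\in\overline{\mathcal{LP}}_2$ is co-NP-complete for clean instances in which $V$ is a union of two disjoint simplices.

**Proof**: Membership is as in [May98, Lemma 9]. If $W=\emptyset$, Helly's theorem gives at most $h+2$ patterns whose constraints are inconsistent. Linear programming verifies both this inconsistency and their membership in $D_{\mathcal H}$.

For hardness, apply Theorem 4 to an arbitrary CNF $\varphi(z)$, with $k=1$ and a variable $y$ that does not occur in $\varphi$. If $\varphi$ is satisfiable, then $S=\{1,-1\}$ and the set (3) is empty. Otherwise $S=\emptyset$ and (3) is $\mathbb R$. Thus $W\neq\emptyset$ iff $\varphi$ is unsatisfiable. △

Unless P = NP, Mayoraz's question on monotonic functions therefore has a negative answer. The extra assumption of his Corollary 15 cannot be dropped either: for two complementary regions, the only candidate sandwich region is $V$ itself. Note that the formulas (2) depend only on $d$ and are complementary on the whole cube. All the difficulty lies in the position of the simplices.

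**Corollary 7** For infinitely many $d$, there is a clean instance formed by two disjoint simplices in $\mathbb R^d$ such that $W\neq\emptyset$ and every linear description of $W$ has size $2^{\Omega(d/\log d)}$.

**Proof**: Göös, Jain and Watson [GJW18, Theorem 1, the remark following it, and Fact 2] give bounded-degree graphs on $k$ nodes whose independent set polytopes have slack matrices of non-negative rank $2^{\Omega(k/\log k)}$.

Let $S$ consist of the vectors $(1,y)$, where $y$ is the $\pm1$ incidence vector of an independent set. This set is defined by $O(k)$ clauses, so Theorem 4 gives an instance with $d=\Theta(k)$. The set (3) contains $(-1,0,\dots,0)$, and its closure consists of all $c$ with $c\cdot s\le0$ on $S$, that is, of all valid inequalities of the polytope. Apply Lemma 2 to the slack matrix, with $\pi=(-c\cdot s)_{s\in S}$. △

## 4.2 Fixed dimension

We first pack many discrete variables into $d$ coordinates. Fix integers $d\ge2$ and $r\ge k\ge2$, and put $m=rd$. Implied constants may depend on these integers.

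For large $q$, choose distinct primes $p_1,\dots,p_m\in[q,2q]$ and divide them into $d$ groups of $r$. Let $n_i$ be the product of group $i$, and let $G=\prod_i\{0,\dots,n_i-1\}$. The *digits* of $z\in G$ are $y_j(z)=z_i\bmod p_j$, where $i$ is the group of $p_j$. By the Chinese remainder theorem, the digits identify $G$ with $\prod_j\mathbb Z_{p_j}$.

**Lemma 8** For every $k$-subset $T$ of $\{1,\dots,m\}$, let $Y_T\subseteq\prod_{j\in T}\mathbb Z_{p_j}$ be a relation containing the zero tuple. There is a lattice system with $F=d+\binom mk$ and $B=O(q^{r+k})$ whose solutions are the points of $G$ whose digits satisfy all $Y_T$. Besides the coordinates, it has one form $\ell_T$ with positive coefficients for each $T$, and $\ell_T(z)$ determines the digits $y_j(z)$, $j\in T$.

**Proof**: Choose the $i$-th coefficient of $\ell_T$ so that, for each $j\in T$, it is 1 modulo $p_j$ if $p_j$ is in group $i$, and 0 modulo $p_j$ otherwise. It can be taken between 1 and $\prod_{j\in T}p_j$. Then
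$$\ell_T(z)\equiv y_j(z)\pmod{p_j}\qquad(j\in T).$$
By adding bounded multiples of $\prod_{j\in T}p_j$ to the first coefficient, we can make the ratios of the first two coefficients different from 1 and distinct for distinct $T$. This ensures non-proportionality.

The coefficients are $O(q^k)$, so $\max_G\ell_T=O(q^{r+k})$. Put $\Lambda_i=\{0,\dots,n_i-1\}$ for $i\le d$, and let $\Lambda_T$ consist of the integers in $[0,\max_G\ell_T]$ whose residues form a tuple of $Y_T$. △

**Theorem 9** For every $d\ge2$ and $\varepsilon>0$, there are clean instances in $\mathbb R^d$, with $h$ arbitrarily large and $W\neq\emptyset$, for which every linear description of $W$ has size at least $h^{d-\varepsilon}$.

**Proof**: We may assume $\varepsilon<1$. Take $k=2$, and $r\ge2$ with $rd/(r+2)>d-\varepsilon$. Apply Lemma 8 with all tuples allowed, so that the set of solutions is $G$. Let $V$ be the instance of Proposition 5(ii). It has $q^r\le h=O(q^{r+2})$, and the choice $\Psi(z)=-z_1-\dots-z_d$ shows that $W\ne\emptyset$. Suppose that $W$ has a description of size $N$.

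Identify $z\in G$ with the $m$-element set $\{(j,y_j(z))\mid j\le m\}$. For any set $A$ of pairs $(j,y)$ with $y\in\mathbb Z_{p_j}$, put
$$Q_A(z)=(|z\setminus A|-1)^2 .$$
On expansion, $Q_A$ is a sum of functions of at most two digits, hence a sum of functions of the $\ell_T(z)$. Moreover, $\ell_T$ vanishes on $G$ only at 0, so changing one value $\psi_T(0)$ changes only $\Psi(0)$. For every $\theta>0$, Proposition 5(ii) therefore provides admissible weights with
$$-\mathrm{score}(b^z)=Q_A(z)+\theta\qquad(z\in G\setminus\{0\}).$$

By Lemma 2, the matrix $(Q_A(z))$, with rows $z\neq0$ and columns $A$, is a sum of $N$ non-negative matrices of rank at most one. Their supports are rectangles $X\times\mathcal Y$. No rectangle contains a pair with $|z\setminus A|=1$, and together they cover all pairs with $z\subseteq A$.

Choose $A$ uniformly at random, and put $s=\lceil2^m\ln|G|\rceil$. We claim that each rectangle satisfies
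$$\sum_{z\in X}\Pr[z\subseteq A,\ A\in\mathcal Y]\le2^{-m}(m!\,s^m+1). \tag{4}$$

The sunflower lemma [ER60] states that any family of more than $m!\,s^m$ sets of size $m$ contains $s+1$ sets whose pairwise intersections are all equal. So at most $m!\,s^m$ members of $X$ belong to no such sunflower in $X$. Each of them contributes at most $2^{-m}$ to (4).

Any other $z\in X$ belongs to a sunflower $z,z^1,\dots,z^s$ in $X$. The sets $z^i\setminus z$ are non-empty and pairwise disjoint. Conditionally on $z\subseteq A$, the $s$ events $|z^i\setminus A|=1$ are thus independent, and each has probability at least $2^{-m}$. None of them occurs if $A\in\mathcal Y$. Hence $z$ contributes at most $2^{-m}(1-2^{-m})^s\le2^{-m}/|G|$, which proves (4).

Since $\sum_{z\ne0}\Pr[z\subseteq A]=2^{-m}(|G|-1)$, summing (4) over the rectangles gives
$$N\ge\frac{|G|-1}{m!\,s^m+1}=\Omega\!\left(\frac{q^{rd}}{(\log q)^m}\right).$$
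By the choice of $r$, this exceeds $h^{d-\varepsilon}$ for large $q$. △

Theorem 9 concerns programs that describe all admissible weights. For arbitrary algorithms, the same exponent follows from SETH [IP01]. This hypothesis states that, for every $\varepsilon'>0$, there is a $k$ such that $k$-SAT with $n$ variables cannot be solved in time $O(2^{(1-\varepsilon')n})$.

**Theorem 10** Assume SETH, and fix $d\ge2$ and $\varepsilon>0$. No algorithm decides whether $V\in\overline{\mathcal{LP}}_2$ in time $O(I^{d-\varepsilon})$ for all clean instances in $\mathbb R^d$, where $I$ is the input length.

**Proof**: Suppose that such an algorithm exists, with $\varepsilon<1$. Given $k\ge3$, take $r=\lceil2kd/\varepsilon\rceil$ and $m=rd$.

Divide the $n$ variables of a $k$-CNF into $m$ blocks of $\beta=\lceil n/m\rceil$ variables, adding dummy variables if necessary. Put $q=2^\beta+1$, and let the values $1,\dots,2^\beta$ of digit $j$ encode the assignments of block $j$. Let $Y_T$ consist of the zero tuple and of the tuples in $\{1,\dots,2^\beta\}^T$ that satisfy every clause whose variables lie in the blocks of $T$.

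Any two blocks belong to a common $T$, so the digits of a solution are either all zero or all in $\{1,\dots,2^\beta\}$. Every clause is tested by some $T$. Hence a non-zero solution exists iff the formula is satisfiable.

The lattice system of Lemma 8 and the instance $V^*$ of Proposition 5 can be written down in time $q^{r+k}\,\mathrm{poly}(n)$. By Proposition 5(i), satisfiability is then decided in time $2^{cn}\,\mathrm{poly}(n)$, where
$$c=\frac{(r+k)(d-\varepsilon)}{rd}=\Big(1+\frac kr\Big)\Big(1-\frac\varepsilon d\Big)\le1-\frac{\varepsilon}{2d}.$$
This bound does not depend on $k$, which contradicts SETH. △

# 5 Tractable cases

In fixed dimension, the method of [May98, Proposition 16] lists the $O(h^d)$ cells and writes one inequality for each. This is a linear description of $W$, so the exponent in Theorem 9 cannot be raised above $d$. Solving the system by the ellipsoid method takes $h^{O(1)}$ passes through the list, with an exponent independent of $d$. The total time is $I^{d+O(1)}$, and Theorem 10 is thus tight up to an absolute additive constant in the exponent.

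For monotonic inputs, the opposite range, where $h$ is close to $d$, is also tractable. Unless P = NP, the $2d+2$ halfspaces of Theorem 6 cannot be replaced by $d+O(1)$.

**Proposition 11** Let $\mathcal H$ be in general position, and let $V$ be given by a positive DNF. Whether $W\ne\emptyset$ can be decided in time polynomial in the input length and in $\binom hd$. In particular, the problem is polynomial when $h-d$ is bounded.

**Proof**: The patterns around each of the $\binom hd$ vertices of $\mathcal H$ form a $d$-dimensional face of the cube, and these faces cover $D_{\mathcal H}$. On each face, the DNF restricts to a positive DNF of a complete function. In polynomial time, the algorithm of [PS85] either finds that this function is not threshold, in which case $W=\emptyset$, or lists its maximal false points.

If no face is rejected, we obtain two DNFs whose satisfying points in $\{0,1\}^h$ are exactly the true and the false patterns. By [May98, Proposition 14], linear separability of two sets given by DNFs can be decided in polynomial time. △

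# 6 Conclusion and open problems

Monotonicity, general position and knowledge of the complement do not make recognition on the minimal basis polynomial, unless P = NP. In fixed dimension, the number of cells gives the correct worst-case exponent for linear descriptions of the weights, and under SETH this exponent is also a lower bound for running time.

Two questions remain.

> Can recognition in fixed dimension $d$ be done in time $I^{d+o(1)}$?

> Can the running time in Proposition 11 be reduced to $f(h-d)\,I^{O(1)}$ for some function $f$?

# Annex

**Proof of Lemma 1**: Put
$$a_i^\epsilon(x)=a_i(x)+\epsilon\,(1+i\,x_1+i^2x_2+\dots+i^dx_d),$$
and let $\mathcal H$ be the arrangement of the halfspaces $\{a_i^{\epsilon_0}\ge0\}$, where
$$\epsilon_0=\frac1{2C},\qquad C=(d+1)!\,(B+h^d)^{d+1}.$$
The time bound is clear.

Consider the minors of order $d+1$ of the coefficient matrix of the $a_i^\epsilon$, and the minors of order $d$ of its linear part. Each is a polynomial in $\epsilon$ with integer coefficients, whose absolute values sum to at most $C$. It is not the zero polynomial, because its leading coefficient is a non-zero multiple of a Vandermonde determinant. On $(0,\epsilon_0]$, its lowest non-zero term dominates the sum of the others. All these minors therefore have constant non-zero signs on this interval, and the corresponding arrangements are in general position.

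In such an arrangement, the closure of each cell contains no line and so has a vertex. Around a vertex, the $d$ bits of the hyperplanes through it take all values. By Cramer's rule, the other bits are determined by the signs of the minors. The set of patterns is thus the same for all $\epsilon\in(0,\epsilon_0]$. A generic point keeps its pattern for small $\epsilon$, which proves (a).

For (b), let $\vec a_j^{\,\epsilon}$ be the linear part of $a_j^\epsilon$. The hypothesis gives $|J|>d$ and a constant $c>0$ with $\min_{j\in J}\vec a_j^{\,0}(x)\le-c\|x\|$ for all $x$. For small $\epsilon$, the same inequality holds for the $\vec a_j^{\,\epsilon}$ with $c/2$ in place of $c$. The sets $\bigcap_{j\in J}\{a_j^\epsilon\ge0\}$ then lie in a fixed ball. Choose a point with pattern $b$ for each small $\epsilon$. Any limit point as $\epsilon\to0$ is a witness of $b$.

It remains to prove boundedness at $\epsilon_0$. The cone $\{x\mid\vec a_j^{\,\epsilon}(x)\ge0,\ j\in J\}$ is pointed, so it is non-trivial iff it has an extreme ray. Such a ray lies on a line where $d-1$ of the forms vanish, and the signs of the other forms along that line are determined by the minors of order $d$. Triviality of the cone therefore does not depend on $\epsilon\in(0,\epsilon_0]$. The cone is trivial for small $\epsilon$, hence also for $\epsilon_0$. △
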